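\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\one}{\mathbf{1}}

\title{On the boundedness of the invariant density of self-exciting
jump-diffusions:\\ the critical dimension is sixteen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $d$-dimensional elliptic diffusion which jumps from $x$ to $x+a(x)$ at
the events of a Hawkes process. For $d=1$ its invariant density is known to be
locally bounded, and this fact underlies the nonparametric estimation of the
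model. We ask whether it remains true in higher dimension for a typical jump
coefficient $a$. For smooth coefficients the answer is yes if and only if
$d\le 15$. In these dimensions the density is locally H\"older continuous for
generic $a$, in the sense of both category and measure. From dimension $16$ on,
there is an open set of smooth coefficients for which it has a pole, whatever the
drift, the volatility and the Hawkes parameters. In the classes $\cC^1$ and
$\cC^2$ the critical dimension is $4$ and $10$ respectively. Finally, in every
dimension $d\ge2$ we build a Lipschitz coefficient for which the density is
locally bounded under Poisson jumps of any rate, and unbounded under arbitrarily
weak self-excitation.

\medskip\noindent
Jump diffusion, Hawkes process, Invariant density, Genericity, Singularities of maps\\
AMS: 60J60, 60G55, 58K30
\end{abstract}

\section{Introduction}

This paper is about the stationary law of the $\R^d$-valued process
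\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t^-})\sum_{j=1}^M dN^{(j)}_t ,
\end{equation}
driven by a $d$-dimensional Brownian motion $W$ and by an independent Hawkes
process $N$ with $M$ components. Dion, Lemler and L\"ocherbach \cite{DLL}
introduced the model for $d=1$. Each event of $N$ sends the current state $x$ to
\[
\Psi(x):=x+a(x).
\]
The Brownian part spreads mass, whereas $\Psi$, which need not be invertible, may
concentrate it. We want to know which effect prevails for a typical coefficient $a$.

\subsection{Motivation and state of the art}

For $d=1$, the stationary law of $X$ has a density $\pi^X$ which is bounded below
on compact sets \cite[Proposition 3.7]{DLL}. Amorino, Dion-Blanc, Gloter and
Lemler \cite[Lemma 2.2]{ADGL} proved that it is also bounded above on compact sets.
The norms of $L^2(\pi^X)$ and $L^2(dx)$ are then locally equivalent. They use this
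to turn risk bounds into rates for $\sigma^2$ and for $\sigma^2+a^2f$, where $f$
is the conditional mean of the jump intensity given the state. Their proof
decomposes the path at its last jump and uses that the heat kernel is at most of
order $t^{-1/2}$, which is integrable at zero. In a remark they leave the case
$d\ge2$ open. In their later work \cite{ADGL2} on the estimation of the stationary
density, $X$ is again scalar and H\"older regularity is an assumption.

In higher dimension two extreme situations are familiar. Regularity results based
on Malliavin calculus usually require $D\Psi$ to be invertible, see \cite{BGJ}. At
the other end, a Brownian motion which is reset to a fixed point at Poisson times
has a Green function as its stationary density, and this is unbounded for $d\ge2$
\cite{EM}. So one cannot expect boundedness for \emph{every} coefficient. However,
a reset is destroyed by arbitrarily small perturbations of $a$, while a fold of
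$\Psi$ survives all small perturbations. Neither situation tells us what to expect
from an unknown coefficient. The natural question is therefore the following one,
which to our knowledge has not been considered.
\begin{center}
\emph{In which dimensions is $\pi^X$ locally bounded for a generic jump coefficient?}
\end{center}

Several of our tools are classical. The representation of $\pi^X$ is a Duhamel
form of the last-jump decomposition of \cite{DLL,ADGL}. The classes of
singularities and the transversality argument are those of Thom \cite{Thom} and
Boardman \cite{Boardman}, and genericity in measure is the prevalence of
\cite{HSY}. The iteration used for Poisson jumps is the usual one for Kato
potentials \cite{AS}. Related geometric questions have been studied for
oscillatory integrals in generic families \cite{AGV}, for sublevel sets
\cite{CCW}, and for the integrability of push-forward measures \cite{GHS}.

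\subsection{Main contribution}

We answer the question in every dimension and every class $\cC^k$
(Theorems \ref{th:below} and \ref{th:above}).
\begin{center}
\begin{tabular}{l|c|c|c}
Class of $a$ & $\cC^1$ & $\cC^2$ & $\cC^k$, $3\le k\le\infty$\\ \hline
$\pi^X$ is generically locally bounded if and only if & $d\le3$ & $d\le9$ & $d\le15$
\end{tabular}
\end{center}
In the dimensions shown, $\pi^X$ and $f$ are generically locally H\"older
continuous. For $d\ge16$ and $k\ge2$, boundedness fails on a whole open set of
coefficients. None of these sets of coefficients depends on $b$, $\sigma$ or the
Hawkes parameters.

The number $16$ arises as follows. The density is governed by the Newtonian
potential of the image of Lebesgue measure under $\Psi$. This potential has a pole
if small balls of radius $r$ around some point have preimages of volume at least
of order $r^{d-2}$. Near a point where $D\Psi$ has a kernel of dimension $m$, the
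preimage has volume at least of order $r^{d-m/2}$. Hence $m=4$ creates a pole, and
such a kernel costs $4^2$ conditions. The main work is to show that no cheaper
singularity creates a pole. We do this by a volume estimate which is uniform in
the centre of the ball and needs no classification of singularities.

We also show that self-excitation can be the sole cause of unboundedness
(Theorem \ref{th:hawkes}).

\subsection{Plan of the paper}

Section \ref{sec:frame} sets out the assumptions. Section \ref{sec:bounds} relates
$\pi^X$ to the geometry of $\Psi$. The critical dimension is determined in Section
\ref{sec:critical}, and Section \ref{sec:hawkes} compares Hawkes and Poisson jumps.
After a discussion in Section \ref{sec:discussion}, the results are proved in
Section \ref{sec:proofs}. Three technical lemmas are proved in the Appendix.

\section{Framework and Assumptions}\label{sec:frame}

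Throughout, $d\ge2$. The letters $c$ and $C$ denote positive constants which may
vary between occurrences. For $1\le k\le\infty$, $\cC^k_b$ is the space of $\cC^k$
maps which are bounded together with their derivatives up to order $k$, with its
usual Banach or Fr\'echet topology. The \emph{corank} of a square matrix is the
dimension of its kernel.

\subsection{The Hawkes process}

The component $N^{(i)}$ has intensity $\lambda^{(i)}_{t^-}$, where
\[
d\lambda^{(i)}_t=-\alpha(\lambda^{(i)}_t-\zeta_i)\,dt+\sum_{j=1}^Mc_{ij}\,dN^{(j)}_t,
\qquad \lambda_0^{(i)}\ge\zeta_i .
\]
For $\ell\in\R^M$ we write $\bar\ell=\sum_i\ell_i$, so that $\bar\lambda$ is the
total intensity.

\begin{ass}[Assumptions on the kernels]\label{A1}
We have $\alpha>0$, $\zeta_i>0$ and $c_{ij}\ge0$, and the spectral radius of
$H=(c_{ij}/\alpha)$ is less than one.
\end{ass}

Poisson jumps correspond to $H=0$.

\subsection{Model Assumptions}

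\begin{ass}[Assumptions on the coefficients]\label{A2}\
\begin{enumerate}
\item The drift $b$ is Lipschitz, and $\langle x,b(x)\rangle\le-c|x|^2$ for large $|x|$.
\item The $d\times d$ matrix $\sigma$ is of class $\cC^2_b$, and
$\sigma\sigma^{\top}$ is uniformly positive definite.
\item The coefficient $a:\R^d\to\R^d$ is continuous and $|a|\le a_1$.
\end{enumerate}
\end{ass}

\subsection{Stationarity and moments}

Put $V(\ell)=(1,\dots,1)(I-H)^{-1}\ell$. The generator of $\lambda$ maps $V^p$ to
$-p\alpha V^{p-1}\bar\ell+O(V^{p-1})$, which is at most $C-cV^p$. Hence
$\bar\lambda$ has moments of all orders under any invariant law, and its moments
from a fixed starting point are bounded in time. It\^o's formula then bounds
$\E|X_t|^2$ uniformly in time. The process $(X,\lambda)$ is Feller: the law of the
events on $[0,t]$ is continuous in $\lambda_0$ for the total variation, and given
the events the solution is continuous in its starting point. So an invariant law
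exists by the Krylov--Bogoliubov theorem. Our statements hold for every invariant
law.

\begin{ass}\label{A3}
The law of $(X_0,\lambda_0)$ is invariant, and $W$ is independent of $(X_0,\lambda_0,N)$.
\end{ass}

Assumptions \ref{A1}--\ref{A3} are in force from now on. We set
\[
f(x):=\E[\bar\lambda_0\mid X_0=x],
\]
and we denote by $p_t(x,y)$ the transition density of the diffusion without jumps.

\section{Bounds on the invariant density}\label{sec:bounds}

We start from a representation of $\pi^X$ and $f\pi^X$. Let $\theta(\ell)$ be
either $1$ or $\bar\ell$. The function
$\theta_s(\ell)=\E[\theta(\lambda_s)\mid\lambda_0=\ell]$ is affine in $\ell$, so
for $s\le1$
\[
\omega_s:=\sum_{j=1}^M\lambda_0^{(j)}\,\theta_s(\lambda_0+c_{\cdot j})
\quad\text{satisfies}\quad 0\le\omega_s\le C(1+\bar\lambda_0)^2 .
\]

\begin{lemma}\label{lem:duhamel}
The law of $X_0$ has a density $\pi^X$. For almost every $y$, the quantity
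\begin{equation}\label{eq:duhamel}
\E\big[\theta_1(\lambda_0)\,p_1(X_0,y)\big]
+\int_0^1\E\Big[\omega_s\big\{p_s(\Psi(X_0),y)-p_s(X_0,y)\big\}\Big]ds
\end{equation}
equals $\pi^X(y)$ if $\theta=1$, and equals $f(y)\pi^X(y)$ if $\theta(\ell)=\bar\ell$.
\end{lemma}

The proof is in the Appendix. Let
\[
G(r)=1+\log^+(1/r)\quad(d=2),\qquad G(r)=1\vee r^{2-d}\quad(d\ge3),
\]
and write $G(z)=G(|z|)$ for $z\in\R^d$. For a compact set $K$ we define
\[
v_K(y,r):=\Leb\{x\in K:|\Psi(x)-y|\le r\},\qquad
U_K(y):=\int_KG(y-\Psi(x))\,dx .
\]
These two quantities depend on $a$ alone.

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
For all compact sets $A$ and $K$ there is $c>0$ such that $\pi^X\ge c\,U_K$ almost
everywhere on $A$. In particular $\pi^X$ is bounded away from zero on $A$.
\end{proposition}

\begin{corollary}\label{cor:pole}
Suppose that one of the following holds.
\begin{enumerate}
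\item The coefficient $a$ is Lipschitz and $\Psi\equiv y_0$ on a piece of a
two-dimensional $\cC^1$ surface.
\item The coefficient $a$ is $\cC^2$, and $y_0=\Psi(x_0)$ where $D\Psi(x_0)$ has
corank $m\ge4$.
\end{enumerate}
Then $\pi^X(y)\ge c\log(1/|y-y_0|)$ for almost every $y$ near $y_0$. In the second
case, if $m\ge5$, we also have $\pi^X(y)\ge c|y-y_0|^{2-m/2}$.
\end{corollary}

\subsection{Upper bound}

\begin{theorem}\label{th:upper}
Let $A$ be compact and $\gamma\in(0,1]$. There is a closed ball $K$, depending only
on $A$, $a_1$, $\gamma$ and $d$, with the following property. If
\begin{equation}\label{eq:V}
v_K(y,r)\le C\,r^{d-2+\gamma}\qquad\text{for all }y\in\R^d,\ 0<r\le1,
\end{equation}
then $\pi^X$ and $f$ have versions which are H\"older continuous on $A$. In
particular $0<\pi_0\le\pi^X\le\pi_1<\infty$ on $A$.
\end{theorem}

The theorem is false for $\gamma=0$. For instance, when $d=2$ that condition
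always holds, and Corollary \ref{cor:pole} provides counterexamples.

\section{The critical dimension}\label{sec:critical}

We call $a$ \emph{regular on $A$} if $\pi^X$ and $f$ have H\"older continuous
versions on $A$ for all $b$, $\sigma$, Hawkes parameters and invariant laws
allowed by Assumptions \ref{A1}--\ref{A3}. We call $a$ \emph{singular} if, for
all these choices, $\pi^X$ is essentially unbounded on some compact set. Put
\[
d_k:=\min\{k(k+3),16\},\qquad\text{that is}\qquad
d_1=4,\quad d_2=10,\quad d_k=16\ \ (3\le k\le\infty).
\]

\subsection{Below the critical dimension}

\begin{theorem}\label{th:below}\
\begin{enumerate}
\item Let $1\le k\le\infty$ and $d<d_k$. For each compact $A$, the coefficients
which are regular on $A$ contain a dense open subset of $\cC^k_b$. Consequently,
those which are regular on every compact set are residual in $\cC^k_b$.
\item Let $d\le15$ and $a\in\cC^4_b$. For Lebesgue almost every polynomial map
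$P:\R^d\to\R^d$ of degree at most three, the coefficient $a(x)+e^{-|x|^2}P(x)$ is
regular on every compact set.
\end{enumerate}
\end{theorem}

The generic condition is explicit. Let $J^k$ be the space of polynomial maps
$\R^d\to\R^d$ of degree at most $k$ without constant term. Let $j^k_x\Psi\in J^k$
be the Taylor polynomial of $\Psi(x+\cdot)-\Psi(x)$ at $0$. For $k\in\{2,3\}$ we
single out three sets of jets $P\in J^k$.
\begin{itemize}
\item $\Sigma^{\ge4}$: the corank of $DP(0)$ is at least $4$.
\item $\Sigma^{3,1}$: the corank is $3$, and the symmetric bilinear map
\[
Q:\ker DP(0)\times\ker DP(0)\to\R^d/\operatorname{Im}DP(0)
\]
induced by $D^2P(0)$ satisfies $Q(e,\cdot)=0$ for some $e\ne0$.
\item $Z_k$: after a permutation of the source coordinates and one of the target
coordinates, we can write $x=(z,w)$ and $P=(F,V)$ in $\R^2\times\R^{d-2}$ so that
$\det D_wV(0)\neq0$ and $F=O(|z|^{k+1})$ on the surface $\{V=0\}$ near $0$.
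\end{itemize}
The set $Z_k$ is the Thom--Boardman class $\Sigma^{2,\dots,2}$. Empty determinants
equal $1$, so $Z_k=\{0\}$ when $d=2$. Let $\cB_k$ be the \emph{closure} of
$\Sigma^{\ge4}\cup\Sigma^{3,1}\cup Z_k$. Let $\cB_1\subset J^1$ be the set of
matrices of corank at least $2$.

\begin{proposition}\label{prop:volume}
There is $\gamma\in(0,1]$, depending only on $d$, with the following property. If
$k\in\{1,2,3\}$, $\Psi$ is $\cC^k$, $K$ is compact and $j^k_x\Psi\notin\cB_k$ for
all $x\in K$, then \eqref{eq:V} holds.
\end{proposition}

\begin{lemma}\label{lem:transversal}
Let $k\in\{1,2,3\}$ and $d<d_k$, and let $\Psi$ be $\cC^{k+1}$ on an open set $O$.
For almost every polynomial map $P$ of degree at most $k$, we have
$j^k_x(\Psi+e^{-|\cdot|^2}P)\notin\cB_k$ for all $x\in O$.
\end{lemma}

The lemma is a count of dimensions, carried out in the Appendix.

\subsection{From the critical dimension on}

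\begin{theorem}\label{th:above}\
\begin{enumerate}
\item Let $d\ge16$. There are a smooth compactly supported $a_0$ and
$\varepsilon>0$ such that every $a\in\cC^2_b$ with
$\|a-a_0\|_{\cC^1_b}<\varepsilon$ is singular. More precisely, the second case of
Corollary \ref{cor:pole} applies with $m=\lfloor\sqrt d\rfloor$.
\item Let $k\in\{1,2\}$ and $d\ge d_k$. The singular coefficients are residual in
a nonempty open subset of $\cC^k_b$.
\end{enumerate}
\end{theorem}

Together with Baire's theorem, Theorems \ref{th:below} and \ref{th:above} give the
table of the Introduction.

In dimension $16$ the example is easy to write down. View $x$ as a $4\times4$
matrix and take, near the origin,
\[
\Psi(x)_{ij}=x_{ij}\quad(i\ne j),\qquad\Psi(x)_{ii}=\sum_{j=1}^4x_{ij}x_{jj}.
\]
The jumps can be made as small as we like, since replacing $a$ by
$\delta a(\cdot/\delta)$ preserves coranks.

\section{The effect of self-excitation}\label{sec:hawkes}

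The results so far do not distinguish Hawkes jumps from Poisson jumps. Between the
necessary condition of Proposition \ref{prop:lower} and the sufficient condition
\eqref{eq:V}, the two behave differently.

\begin{theorem}\label{th:hawkes}
For every $d\ge2$ there is a compactly supported Lipschitz coefficient $a$, for
which $\Psi$ is a homeomorphism, such that the following holds for all $b$ and
$\sigma$.
\begin{enumerate}
\item If all $c_{ij}$ vanish, then $\pi^X$ is locally bounded, however large the
rates $\zeta_i$ are.
\item If all $c_{ij}$ are positive, then $\pi^X$ is essentially unbounded near the
origin, however small the $c_{ij}$ and $\zeta_i$ are.
\end{enumerate}
\end{theorem}

In the example, a burst of $n$ jumps in a very short time compresses mass through
$n$ successive balls. The density of the times of such a burst is at most
exponential in $n$ for a Poisson process. It is at least $c^nn!$ for a Hawkes
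process.

\section{Discussion}\label{sec:discussion}

The equivalence of norms used in \cite{ADGL} is available for typical smooth jump
coefficients up to dimension $15$, with no invertibility assumption on $\Psi$. From
dimension $16$ on it is a real restriction on the model. Both behaviours are then
stable, because every $a$ with $\sup\|Da\|<1$ satisfies \eqref{eq:V}.

We have not tried to optimize the H\"older exponent in Theorem \ref{th:below}, and
we do not prove upper bounds matching the poles of Theorem \ref{th:above}. We do
not know whether the coefficient of Theorem \ref{th:hawkes} can be chosen smooth.
Our results concern the marginal law of $X$; the joint density of $(X,\lambda)$
studied in \cite{ADGL2} is a separate matter.

\section{Proofs}\label{sec:proofs}

We use the following heat kernel bounds of Menozzi, Pesce and Zhang
\cite[Theorem 1.2]{MPZ}, which hold under Assumption \ref{A2}. Let $\xi_t$ be the
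flow of a fixed mollification of $b$. For $0<t\le2$ and $x,y\in\R^d$,
\begin{equation}\label{eq:heat}
p_t(x,y)\ge\frac{c}{t^{d/2}}\,e^{-C|\xi_t(x)-y|^2/t},\qquad
p_t(x,y)+\sqrt t\,|\nabla_yp_t(x,y)|\le\frac{C}{t^{d/2}}\,e^{-c|\xi_t(x)-y|^2/t}.
\end{equation}
Their integrated form is proved in the Appendix.

\begin{lemma}\label{lem:green}
Let $A$ be a closed ball, $\eta\in(0,1)$ and $G_\eta(z):=1\vee|z|^{2-d-2\eta}$.
For $y,y'\in A$ and $x\in\R^d$,
\begin{align}
\int_0^1p_t(x,y)\,dt&\le C\,G(x-y)\le C\,G_\eta(x-y),\label{eq:g1}\\
\int_0^1|p_t(x,y)-p_t(x,y')|\,dt&\le
C|y-y'|^\eta\big(G_\eta(x-y)+G_\eta(x-y')\big).\label{eq:g2}
\end{align}
If also $x\in A$, then
\begin{equation}\label{eq:g3}
\int_0^1p_t(x,y)\,dt\ge c\,G(x-y),\qquad
\int_0^rp_t(x,y)\,dt\ge c\,G(r)\ \text{ whenever }|x-y|\le2r\le\tfrac12 .
\end{equation}
\end{lemma}

\subsection{Proof of the bounds on the invariant density}

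The next lemma will be used with $n=1$ here, and with large $n$ for Theorem
\ref{th:hawkes}.

\begin{lemma}\label{lem:burst}
Let $K$ be compact. There is $c>0$ such that, for almost every $y$ and with
$x_{n+1}=y$,
\[
\pi^X(y)\ge c^n\,n!\int_{\substack{s_1,\dots,s_n>0\\ s_1+\dots+s_n<1}}\int_{K^n}
\prod_{l=1}^np_{s_l}\big(\Psi(x_l),x_{l+1}\big)\,dx\,ds .
\]
This holds for $n=1$, and it holds for all $n\ge1$ if all $c_{ij}$ are positive.
\end{lemma}

\begin{proof}
Fix $B$ such that $|X_0|+\bar\lambda_0\le B$ with probability at least $1/2$, and
condition on such a value of $(X_0,\lambda_0)$. The configuration with exactly $n$
events in $(0,2]$, at times $1<t_1<\dots<t_n<2$ and of types $i_1,\dots,i_n$, has
density
\[
\prod_{l=1}^n\lambda^{(i_l)}_{t_l^-}\ \exp\Big(-\int_0^2\bar\lambda_t\,dt\Big).
\]
Whatever the types, $\bar\lambda_t\le B+Cn$ and
$\bar\lambda_{t_l^-}\ge\bar\zeta+(l-1)e^{-\alpha}\min c_{ij}$. Bound the exponential
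from below, then sum over $i_n,i_{n-1},\dots,i_1$ in this order. Under the stated
conditions, the density of the times is at least $c^nn!$.

Given the events, $X$ evolves as the diffusion between them. Put $t_{n+1}=2$ and
$s_l=t_{l+1}-t_l$. The conditional density of $X_2$ at $y$ is at least
\[
\int_{K^n}p_{t_1}(X_0,x_1)\prod_{l=1}^np_{s_l}\big(\Psi(x_l),x_{l+1}\big)\,dx ,
\]
and $p_{t_1}(X_0,x_1)\ge c$ by \eqref{eq:heat}. As $X_2$ has density $\pi^X$,
integrating over the times gives the result.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:lower} and Corollary \ref{cor:pole}}

The proposition follows from Lemma \ref{lem:burst} with $n=1$ and from
\eqref{eq:g3}, applied on a ball containing $A\cup\Psi(K)$. Its last assertion
holds because $G\ge1$.

For the corollary, let $K$ be a closed ball whose interior contains a piece of the
surface, or the point $x_0$. We claim that
\[
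v_K(y_0,r)\ge c\,r^{d-\delta}\qquad\text{for }r\le r_0,
\]
with $\delta=2$ in the first case and $\delta=m/2$ in the second. In the first
case, the $cr$-neighbourhood of the surface is mapped into $B(y_0,r)$. In the
second, write $x-x_0=z+w$ with $z$ in the kernel of $D\Psi(x_0)$ and $w$ orthogonal
to it. Then $|\Psi(x)-y_0|\le C(|w|+|z|^2)$ near $x_0$, which proves the claim.

Since $v_K(y,2r)\ge v_K(y_0,r)$ for $r\ge|y-y_0|$, Fubini's theorem gives, with
$r_0\le1/2$,
\begin{equation}\label{eq:layer}
U_K(y)\ge\int_0^1v_K(y,r)\,r^{1-d}\,dr\ge c\int_{|y-y_0|}^{r_0}r^{1-\delta}\,dr .
\end{equation}
Proposition \ref{prop:lower} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{th:upper}}

We may assume that $A$ is a closed ball. Let $A_j$ be the concentric ball whose
radius is larger by $j(a_1+1)$. Put $\eta=\gamma/4$. Choose $s>1$ with
$s(d-2+2\eta)<d-2+\gamma$, then an integer $n$ with $2/n\le1-1/s$. We take
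$K=A_{n+1}$.

\paragraph{A smoothing operator.}
Let
\[
\Gamma(x,y)=G_\eta(y-x)+G_\eta(y-\Psi(x)),\qquad Tg(y)=\int_K\Gamma(x,y)g(x)\,dx .
\]
By \eqref{eq:V} and the choice of $s$, we have
$\sup_y\int_K\Gamma(x,y)^s\,dx<\infty$. Since $s(d-2+2\eta)<d$, we also have
$\sup_x\int_K\Gamma(x,y)^s\,dy<\infty$. Young's inequality for integral operators
then shows that, for $1\le p,q\le\infty$,
\begin{equation}\label{eq:young}
T:L^q(K)\to L^p(K)\ \text{ is bounded whenever }\ \frac1p\ge\frac1q-\frac2n .
\end{equation}

\paragraph{The unbounded intensity.}
Let $f_2(x)=\E[(1+\bar\lambda_0)^2\mid X_0=x]$. By Jensen's inequality,
$f_2\,(\pi^X)^{1/n}\in L^n(\R^d)$. Multiply this function by $(\pi^X)^{1-1/n}$ and
use H\"older's inequality. For $1\le p\le\infty$ we obtain
\begin{equation}\label{eq:holder}
\pi^X\in L^p(A_j)\ \Longrightarrow\ f_2\pi^X\in L^q(A_j),\qquad
\frac1q=\frac1n+\Big(1-\frac1n\Big)\frac1p\le\frac1p+\frac1n .
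\end{equation}

\paragraph{Boundedness.}
If $y\in A_{j-1}$ and $x\notin A_j$, then $\Gamma(x,y)=2$. Drop the negative term
in \eqref{eq:duhamel} and use \eqref{eq:heat} and \eqref{eq:g1}. For $1\le j\le n+1$
this gives
\[
\pi^X\le C+C\,T\big(f_2\pi^X\one_{A_j}\big)\qquad\text{almost everywhere on }A_{j-1}.
\]
By \eqref{eq:young} and \eqref{eq:holder}, if $\pi^X\in L^p(A_j)$ with $1/p\ge1/n$,
then $\pi^X\in L^{\tilde p}(A_{j-1})$ with $1/\tilde p=1/p-1/n$. We start from
$\pi^X\in L^1(A_{n+1})$, and after $n$ steps we reach $\pi^X\in L^\infty(A_1)$.

\paragraph{Continuity.}
Now \eqref{eq:holder} gives $f_2\pi^X\in L^n(A_1)$. By H\"older's inequality,
\[
\sup_{y\in A}\int_{\R^d}\Gamma(x,y)f_2(x)\pi^X(x)\,dx<\infty .
\]
So, for both choices of $\theta$, the second term of \eqref{eq:duhamel} converges
absolutely at every $y\in A$. It is $\eta$-H\"older there by \eqref{eq:g2}. The
first term is Lipschitz by \eqref{eq:heat}. Thus $\pi^X$ and $f\pi^X$ have H\"older
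versions on $A$. So does $f$, since $\pi^X$ is bounded below by Proposition
\ref{prop:lower}. \qed

\subsection{Proof of the results on the critical dimension}

\subsubsection{Proof of Proposition \ref{prop:volume}}

Let $k=1$. Near each point of $K$, some $d-1$ components of $\Psi$ form a
submersion. Hence $v_K(y,r)\le Cr^{d-1}$, which is enough.

Now let $k\in\{2,3\}$. Denote by $\mu(x)$ the largest absolute value of a minor of
order $d-2$ of $D\Psi(x)$. We prove that there are $\rho_0>0$ and an exponent $L'$,
the latter depending only on $d$, such that for all $\rho\le\rho_0$, $r\le1$ and
$y\in\R^d$,
\begin{align}
\Leb\{x\in K:\mu(x)\le\rho,\ |\Psi(x)-y|\le r\}&\le C\rho\,r^{d-2},\label{eq:small}\\
\Leb\{x\in K:\mu(x)\ge\rho,\ |\Psi(x)-y|\le r\}&\le C\rho^{-L'}r^{d-2+1/3}.\label{eq:large}
\end{align}
The choice $\rho=r^\gamma$ with $\gamma=1/(3L'+3)$ then gives \eqref{eq:V} for
small $r$. For the other values of $r$ it suffices to enlarge the constant.

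\paragraph{Proof of \eqref{eq:small}.}
The compact set $K_0=K\cap\{\mu=0\}$ consists of points of corank exactly $3$ whose
jets lie outside $\Sigma^{3,1}$. Any neighbourhood of $K_0$ contains
$K\cap\{\mu\le\rho\}$ for small $\rho$. It is therefore enough to work near one
point $x_0\in K_0$.

After affine changes of coordinates in the source and the target, $x_0=0$,
$\Psi(0)=0$ and $D\Psi(0)=\operatorname{diag}(0_3,I_{d-3})$. Take the last $d-3$
components of $\Psi$ as new coordinates. This is a $\cC^2$ change of variables
tangent to the identity, and it yields
\[
\Psi(z,u)=(F(z,u),u),\qquad z\in\R^3,\qquad DF(0)=0,\qquad D_z^2F(0)=Q .
\]
These changes affect volumes, distances and $\mu$ only by bounded factors. The
differential is the product of $\operatorname{diag}(D_zF,I_{d-3})$ and of a bounded
matrix with bounded inverse. So $\mu$ is comparable to $\|D_zF\|$.

Since the jet is not in $\Sigma^{3,1}$, we have $\|Q(e,\cdot)\|\ge2c|e|$ for all
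$e\in\R^3$. By continuity of $D^2_zF$, on a small product of balls,
\[
\|D_zF(z,u)-D_zF(z',u)\|\ge c\,|z-z'| .
\]
Fix $u$. The set $E_s=\{z:\|D_zF(z,u)\|\le s\}$ thus has diameter at most $Cs$.
For a fixed small $c'$, we can cover $E_s\setminus E_{s/2}$ by a bounded number of
cubes of side $c's$ centred in this set. As $D^2_zF$ is bounded, on each cube one
fixed partial derivative satisfies $|\partial_{z_j}F_i|\ge cs$. Integrate first in
$z_j$. For any $y_1\in\R^3$, the part of the cube where $|F-y_1|\le r$ has volume at
most $Cs^2\cdot r/s=Csr$.

We sum over $s=2^{-l}C\rho$, $l\ge0$, and note that $E_0$ has at most one point.
The section at $u$ of the set in \eqref{eq:small} therefore has volume at most
$C\rho r$. Finally $u$ ranges over a ball of radius $r$ in $\R^{d-3}$, and
\eqref{eq:small} follows.

\paragraph{Proof of \eqref{eq:large}.}
The set $\cB_k$ is closed and $K$ is compact. Hence
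\begin{equation}\label{eq:dist}
\operatorname{dist}(j^k_x\Psi,Z_k)\ge c_0>0\qquad\text{for all }x\in K .
\end{equation}
Fix $x_0\in K$ with $\mu(x_0)\ge\rho$. The constants below depend neither on $x_0$
nor on $\rho$. Permute the coordinates so that $x=(z,w)$ and $\Psi=(F,V)$ in
$\R^2\times\R^{d-2}$, with
\[
|\det D_wV(x_0)|=\mu(x_0).
\]
Let $\Theta(z,w)=(z,V(z,w))$ and $(z_0,u_0)=\Theta(x_0)$. We have
$\|D\Theta(x_0)^{-1}\|\le C/\rho$, and $D\Theta$ is Lipschitz near $K$. By the
inverse function theorem, $\Theta$ is a $\cC^k$ diffeomorphism on $B(x_0,c\rho)$.
On this ball $|\det D\Theta|\ge\rho/2$, the inverse is $C/\rho$-Lipschitz, and the
image contains a ball of radius $c'\rho^2$ around $(z_0,u_0)$. With
$\phi=F\circ\Theta^{-1}$ we get
\[
\Psi\circ\Theta^{-1}(z,u)=(\phi(z,u),u).
\]

\emph{Step 1: a derivative of $\phi$ is large at the centre.}
Let $S(z-z_0)$ be the Taylor polynomial of degree $k$ of
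$\phi(\cdot,u_0)-\phi(z_0,u_0)$ at $z_0$. Replacing $F$ by $F-S(z-z_0)$ leaves the
surface $\{V=u_0\}$ unchanged, and produces a map whose jet at $x_0$ is in $Z_k$.
By \eqref{eq:dist}, the coefficients of $S$ cannot all be small. So there are
$l\in\{1,\dots,k\}$, $i\in\{1,2\}$ and a unit vector $e\in\R^2$ such that
\begin{equation}\label{eq:centre}
|\partial_e^l\phi_i(z_0,u_0)|\ge2c_1 ,
\end{equation}
where $c_1>0$ depends only on $c_0$ and $d$.

\emph{Step 2: it stays large on a ball of polynomial size.}
On $B(x_0,c\rho)$ define the matrices
\[
\tau=\begin{pmatrix}I_2\\-(D_wV)^{-1}D_zV\end{pmatrix},\qquad
\Lambda=D_wF\,(D_wV)^{-1}.
\]
Differentiate $l$ times in $z$ the identities $\phi=F(z,w(z,u))$ and
$V(z,w(z,u))=u$, and eliminate the derivatives of $w$. This gives
\begin{equation}\label{eq:chain}
(D_z^l\phi)\circ\Theta=\big(D^lF-\Lambda\,D^lV\big)[\tau,\dots,\tau]+R_l .
\end{equation}
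Here $R_1=0$, and $R_l$ is a universal polynomial in $1/\det D_wV$ and in the
derivatives of $\Psi$ of order less than $l$.

Since $k\ge2$, the functions $\tau$, $\Lambda$ and $R_l$ involve only derivatives
of order at most $k-1$. They are therefore Lipschitz on $B(x_0,c\rho)$ with constant
$C\rho^{-L}$, where $L\ge1$ depends only on $d$. By Cramer's rule, each entry of
$(D_wV)^{-1}D_zV$ and of $\Lambda$ is, up to sign, a minor of order $d-2$ of $D\Psi$
divided by $\det D_wV$. We chose the largest minor, so these entries are at most
$1$ in absolute value at $x_0$.

Let $\mathcal D$ be the ball of radius $\rho^{L+2}$ around $(z_0,u_0)$. For small
$\rho$, its preimage under $\Theta$ lies in $B(x_0,C\rho^{L+1})$. On that preimage
$\tau$ and $\Lambda$ are bounded, and $\tau$, $\Lambda$, $R_l$ vary by at most
$C\rho$. Moreover $D^l\Psi$ is bounded and uniformly continuous near $K$. By
\eqref{eq:chain}, the oscillation of $D^l_z\phi$ on $\mathcal D$ tends to zero with
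$\rho$, uniformly in $x_0$. With \eqref{eq:centre} we conclude that, for
$\rho\le\rho_0$,
\[
|\partial_e^l\phi_i|\ge c_1\qquad\text{on }\mathcal D .
\]

\emph{Step 3: the volume.}
We use the classical one-dimensional sublevel estimate (see \cite{CCW}): if $g$ is
$\cC^l$ and $|g^{(l)}|\ge c_1$ on an interval, then the set $\{|g|\le r\}$ has
length at most $C_l(r/c_1)^{1/l}$. Apply it on each line of direction $e$. As
$l\le3$, for any $y=(y_1,y_2)$,
\[
\Leb\{(z,u)\in\mathcal D:|\phi(z,u)-y_1|\le r,\ |u-y_2|\le r\}\le Cr^{d-2+1/3}.
\]
Pulling back by $\Theta$ costs a factor $2/\rho$. The set $\Theta^{-1}(\mathcal D)$
contains $B(x_0,c\rho^{L+2})$, and $K\cap\{\mu\ge\rho\}$ is covered by at most
$C\rho^{-d(L+2)}$ such balls. This proves \eqref{eq:large} with $L'=d(L+2)+1$. \qed

\subsubsection{Proof of Theorem \ref{th:below}}

The second point follows from Lemma \ref{lem:transversal} with $k=3$, Proposition
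\ref{prop:volume} and Theorem \ref{th:upper}.

For the first point put $k'=\min(k,3)$, so that $d<d_{k'}$. Given $a_1>0$, let $K$
be the ball of Theorem \ref{th:upper} for the exponent $\gamma$ of Proposition
\ref{prop:volume}. The set
\[
\mathcal O_{a_1}=\big\{a\in\cC^k_b:\ \|a\|_\infty<a_1,\ \ j^{k'}_x\Psi\notin\cB_{k'}
\text{ for all }x\in K\big\}
\]
is open, and its elements are regular on $A$. It is dense in
$\{\|a\|_\infty<a_1\}$. Indeed, we can first make $a$ smooth near $K$ by a local
mollification, and then add $e^{-|x|^2}P(x)$ with $P$ arbitrarily small and as in
Lemma \ref{lem:transversal}. The union of the sets $\mathcal O_{a_1}$ is the
required dense open set. The last assertion follows by exhausting $\R^d$ with a
sequence of balls $A$. \qed

\subsubsection{Proof of Theorem \ref{th:above}}

\paragraph{A degenerate point which survives perturbation.}
Let $m,k\ge1$ and $D=m\big(\binom{m+k}{k}-1\big)$, and suppose that $d\ge D$. Write
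$x=(z,u)\in\R^m\times\R^{d-m}$. Label $D-m$ coordinates of $u$ as $u_{i\beta}$,
where $1\le i\le m$ and $\beta$ is a multi-index with $1\le|\beta|\le k$ and
$\beta\ne ke_i$. Define
\[
F_i(z,u)=z_i^{k+1}+\sum_\beta u_{i\beta}\,z^\beta ,\qquad 1\le i\le m.
\]
Choose a smooth compactly supported $a_0$ with $x+a_0(x)=(F(z,u),u)$ on the closed
unit ball $K$. Set the unlabelled coordinates to zero and consider
\[
\mathcal JF:=\big(\partial_z^\beta F_i\big)_{1\le i\le m,\ 1\le|\beta|\le k}\ :\ \R^D\to\R^D .
\]
This map vanishes at $0$. Its linear part has components $\beta!\,u_{i\beta}$ for
$\beta\neq ke_i$ and $(k+1)!\,z_i$ for $\beta=ke_i$, so it is a local
diffeomorphism. By Brouwer's theorem, every continuous map which is uniformly close
to $\mathcal JF$ on a small ball has a zero in that ball.

Let $a$ be close to $a_0$ in $\cC^k_b$, and let $V$ denote the last $d-m$
components of $\Psi$. Then $\Theta(z,u)=(z,V(z,u))$ is $\cC^k$-close to the
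identity on $K$. On $B(0,1/2)$ we have
$\Psi\circ\Theta^{-1}(z,u)=(\phi(z,u),u)$, with $\phi$ close to $F$ in $\cC^k$.
Thus $\mathcal J\phi$ has a zero. We have found a ball $\mathcal U$ around $a_0$ in
$\cC^k_b$ such that, for every $a\in\mathcal U$, there is $(z_0,u_0)$ near $0$ with
\begin{equation}\label{eq:flat}
\partial_z^\beta\phi(z_0,u_0)=0\qquad\text{for }1\le|\beta|\le k .
\end{equation}

\paragraph{Point 1.}
Take $k=1$ and $m=\lfloor\sqrt d\rfloor\ge4$, so that $D=m^2\le d$. Then
\eqref{eq:flat} says that $D\Psi$ has corank $m$ at $\Theta^{-1}(z_0,u_0)$. If $a$
is $\cC^2$, Corollary \ref{cor:pole} applies.

\paragraph{Point 2.}
Take $m=2$, so that $D=k(k+3)=d_k$. For $n\ge1$ let
\[
\mathcal U_n=\{a\in\mathcal U:\ U_K(y)>n\text{ for some }y\}.
\]
This set is open by Fatou's lemma. We show that it is dense in $\mathcal U$.

Let $a\in\mathcal U$, with $(z_0,u_0)$ as in \eqref{eq:flat}. Let $\chi$ on $\R^2$
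and $\chi_1$ on $\R^d$ be smooth compactly supported functions equal to $1$ on the
unit balls. Subtract from the first two components of $a$ the function
\[
\chi_1(x)\,\chi\Big(\frac{z-z_0}{\varepsilon}\Big)\big(\phi(z,u_0)-\phi(z_0,u_0)\big).
\]
By \eqref{eq:flat}, the derivatives of order $l\le k$ of the last factor are
$o(\varepsilon^{k-l})$ on the support. So this function tends to zero in $\cC^k_b$
as $\varepsilon\to0$. The modified jump map takes a constant value $y_0$ on the
surface $\{\Theta^{-1}(z,u_0):|z-z_0|\le\varepsilon\}$. By \eqref{eq:layer} with
$\delta=2$, its potential is infinite at $y_0$. This proves the density.

Finally let $a\in\bigcap_n\mathcal U_n$. The function $U_K$ is lower semicontinuous
and unbounded, and it equals $\Leb(K)$ outside a compact set. It is therefore
essentially unbounded on that compact set. By Proposition \ref{prop:lower}, $a$ is
singular. \qed

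\subsection{Proof of Theorem \ref{th:hawkes}}

\paragraph{The coefficient.}
Let $z_j=2^{-j}e_1$ for $j\ge1$. Fix a small $r_1>0$ and define $r_{j+1}$ by
\begin{equation}\label{eq:radii}
r_j^d\,G(r_{j+1})=j^{-1/2}.
\end{equation}
We have $r^dG(r/8)\le Cr$ for $r\le1$. So, if $r_1$ is small enough, an induction
shows that the radii are well defined, with $r_{j+1}\le r_j/8$ and
$r_j\le2^{-j}/16$. Put $B_j=B(z_j,r_j)$ and $B_j'=B(z_j,2r_j)$. The balls $B'_j$
are disjoint and lie in the unit ball.

Let $h$ be the identity outside $\bigcup_jB_j'$. On $B_j'$, let $h$ be radial about
$z_j$, with the piecewise linear profile sending the radii $0,r_j,2r_j$ to
$0,2r_{j+1},2r_j$. Then $h$ is a $2$-Lipschitz homeomorphism. Let $h_0$ be a radial
bi-Lipschitz homeomorphism which equals $x/2$ on the unit ball and is the identity
outside $K:=\overline B(0,2)$. We take $\Psi=h_0\circ h$. By construction,
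\[
\Psi(B_j)=B_{j+1},\qquad\Psi(B_j')=B(z_{j+1},r_j).
\]

\paragraph{Point 1.}
Let $\nu_j$ be the image under $\Psi$ of Lebesgue measure on $B_j'$. Its mass is
$Cr_j^d$, and its density is at most $C(r_j/r_{j+1})^d$. Split the integral defining
$G*\nu_j$ at distance $r_{j+1}$, and use $\int_{|z|\le r}G(z)\,dz\le Cr^dG(r)$. By
\eqref{eq:radii},
\[
G*\nu_j\le Cr_j^dG(r_{j+1})=Cj^{-1/2}.
\]
Outside $B(z_{j+1},2^{-j}/8)$ we have the better bound
$G*\nu_j\le Cr_j^dG(2^{-j}/16)\le C4^{-j}$. These balls are disjoint, and hence
\[
\sum_{j\ge n}G*\nu_j\le Cn^{-1/2}\qquad\text{on }\R^d .
\]
Outside $\bigcup_{j\ge n}B_j'$, the map $\Psi$ agrees with a bi-Lipschitz
homeomorphism. So the image of the rest of Lebesgue measure on $K$ has a bounded
density. Letting first $r\to0$ and then $n\to\infty$, we obtain
\begin{equation}\label{eq:kato}
\lim_{r\to0}\ \sup_y\int_KG(y-\Psi(x))\,\one_{\{|y-\Psi(x)|\le r\}}\,dx=0 .
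\end{equation}

Let $A\supset K$ be a closed ball. For Poisson jumps and $\theta=1$ we have
$\omega_s=\bar\zeta$. The braces in \eqref{eq:duhamel} vanish when $X_0\notin K$.
By \eqref{eq:g1}, almost everywhere on $A$,
\[
\pi^X\le C_r+T_r\pi^X,\qquad
T_rg(y):=C\int_KG(y-\Psi(x))\,\one_{\{|y-\Psi(x)|\le r\}}\,g(x)\,dx ,
\]
where $C$ does not depend on $r$. For small $r$, the positive operator $T_r$ has
norm at most $1/2$ on $L^\infty(A)$ by \eqref{eq:kato}. It also has norm at most
$1/2$ on $L^1(A)$, since $G$ is locally integrable. Iterating gives
$\pi^X\le2C_r+T_r^n\pi^X$, and the last term tends to zero in $L^1(A)$. Hence
$\pi^X\le2C_r$ almost everywhere on $A$.

\paragraph{Point 2.}
Let $y\in B_{n+1}$. In Lemma \ref{lem:burst}, restrict the integrals to
$x_l\in B_l$ and $0<s_l<r_{l+1}$. This is allowed since $\sum_lr_l<1$. Both
$\Psi(x_l)$ and $x_{l+1}$ then lie in $B_{l+1}$. By \eqref{eq:g3} and
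\eqref{eq:radii}, for almost every $y\in B_{n+1}$,
\[
\pi^X(y)\ge c^n\,n!\prod_{l=1}^nr_l^d\,G(r_{l+1})=c^n\sqrt{n!}\,.
\]
The right-hand side tends to infinity, and the balls $B_{n+1}$ converge to the
origin. \qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:duhamel}}

Let $\psi$ be smooth with compact support, and put
$u_s(x)=\int p_s(x,y)\psi(y)\,dy$ and $u_0=\psi$. This function is bounded and
continuous, and for $s>0$ it is a classical solution of the backward equation of
the diffusion. The function $\theta_s$ solves the backward equation of $\lambda$.
By It\^o's formula,
\[
\theta_{1-t}(\lambda_t)\,u_{1-t}(X_t)-\int_0^t\sum_{j=1}^M\lambda_s^{(j)}\,
\theta_{1-s}(\lambda_s+c_{\cdot j})\big\{u_{1-s}(\Psi(X_s))-u_{1-s}(X_s)\big\}\,ds
\]
is a local martingale on $[0,1)$. It is dominated by the integrable variable
$C(1+\bar\lambda_0+\sum_jN_1^{(j)})^2$, so it is a martingale up to time $1$. Take
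expectations at times $0$ and $1$ and use stationarity:
\[
\E[\theta(\lambda_0)\psi(X_0)]=\E[\theta_1(\lambda_0)u_1(X_0)]
+\int_0^1\E\big[\omega_s\{u_s(\Psi(X_0))-u_s(X_0)\}\big]ds .
\]
Each term of \eqref{eq:duhamel} is integrable in $y$. By Fubini's theorem, the
right-hand side is the integral of $\psi$ against \eqref{eq:duhamel}. \qed

\subsection{Proof of Lemma \ref{lem:transversal}}

We first check that $\cB_k$ is semialgebraic, of codimension at least $d_k$ in
$J^k$. Matrices of corank at least $m$ have codimension $m^2$, or do not exist if
$m>d$. This settles $\cB_1$ and $\Sigma^{\ge4}$.

Fix a linear part of corank $3$. The map $Q$ is a surjective linear function of the
quadratic part, with values in a space of dimension $3\cdot6=18$. A degenerate $Q$
is described by a line in $\R^3$ and by a symmetric bilinear map from the quotient
plane to $\R^3$. This makes $2+9=11$ parameters. So $\Sigma^{3,1}$ has codimension
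at least $9+7=16$.

For $Z_k$, fix the two permutations and work where $\det D_wV(0)\ne0$. Parametrize
the surface $\{V=0\}$ by $z$. The restriction of $F$ has
$2\big(\binom{k+2}{2}-1\big)=k(k+3)$ Taylor coefficients of degrees $1$ to $k$, and
they are rational functions of the jet. Adding to $F$ a polynomial in $z$
translates them by its coefficients. They thus define a submersion, and $Z_k$ has
codimension $k(k+3)$.

All these sets are semialgebraic. The closure of a semialgebraic set is
semialgebraic of the same dimension, and a semialgebraic set is a finite union of
smooth manifolds of at most its dimension \cite[Sections 2.2, 2.8 and 2.9]{BCR}.
This proves the claim on $\cB_k$.

Now let $L_x$ send $P$ to the pair formed by the value and the $k$-jet of
$e^{-|\cdot|^2}P$ at $x$. It is a linear isomorphism onto $\R^d\times J^k$ and
depends smoothly on $x$. The polynomials to be excluded are
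\[
L_x^{-1}\big(y,\ S-j_x^k\Psi\big),\qquad x\in O,\quad y\in\R^d,\quad S\in\cB_k .
\]
Since $\Psi$ is $\cC^{k+1}$, they form a finite union of $\cC^1$ images of
manifolds of dimension at most $2d+\dim J^k-d_k$. This is less than $d+\dim J^k$,
so they form a null set. \qed

\subsection{Proof of Lemma \ref{lem:green}}

The maps $\xi_t$, $|t|\le2$, are uniformly bi-Lipschitz, and
$|\xi_{-t}(y)-y|\le Ct$ for $y\in A$ and $0<t\le2$. Hence
\[
c|x-y|-Ct\le|\xi_t(x)-y|\le C|x-y|+Ct .
\]
For $y\in A$, we may therefore replace $\xi_t(x)$ by $x$ in \eqref{eq:heat}, with
constants depending on $A$. Integration over $t\in(0,1)$ gives \eqref{eq:g1} and
the first part of \eqref{eq:g3}. For the second part, the integral is at least
$c\int_{r^2}^rt^{-d/2}\,dt\ge c\,G(r)$.

It remains to prove \eqref{eq:g2}. If $|x-y|\ge2|y-y'|$, integrate the gradient
bound along the segment $[y,y']$ and over $t$. The left-hand side is then at most
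\[
C|y-y'|\,|x-y|^{1-d}\le C|y-y'|^\eta\,|x-y|^{2-d-\eta}\le C|y-y'|^\eta\,G_\eta(x-y).
\]
Otherwise $|x-y|$ and $|x-y'|$ are both at most $3|y-y'|$. We then bound the two
terms separately, using \eqref{eq:g1} and $G(z)\le C|z|^\eta G_\eta(z)$. \qed

\begin{thebibliography}{99}

\bibitem{AS} M. Aizenman and B. Simon. Brownian motion and Harnack inequality for
Schr\"odinger operators. \emph{Comm. Pure Appl. Math.} 35 (1982), 209--273.

\bibitem{ADGL} C. Amorino, C. Dion-Blanc, A. Gloter and S. Lemler. On the
nonparametric inference of coefficients of self-exciting jump-diffusion.
\emph{Electron. J. Stat.} 16 (2022), 3212--3277. Numbering as in arXiv:2011.12387.

\bibitem{ADGL2} C. Amorino, C. Dion-Blanc, A. Gloter and S. Lemler. Nonparametric
estimation of the stationary density for Hawkes-diffusion systems with known and
unknown intensity. arXiv:2412.08386.

\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko.
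\emph{Singularities of Differentiable Maps}, Volumes I and II. Birkh\"auser, 1985
and 1988.

\bibitem{BGJ} K. Bichteler, J.-B. Gravereaux and J. Jacod. \emph{Malliavin Calculus
for Processes with Jumps}. Gordon and Breach, 1987.

\bibitem{Boardman} J. M. Boardman. Singularities of differentiable maps.
\emph{Publ. Math. IH\'ES} 33 (1967), 21--57.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{CCW} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput
and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.

\bibitem{DLL} C. Dion, S. Lemler and E. L\"ocherbach. Exponential ergodicity for
diffusions with jumps driven by a Hawkes process. arXiv:1904.06051.

\bibitem{EM} M. R. Evans and S. N. Majumdar. Diffusion with resetting in arbitrary
spatial dimension. \emph{J. Phys. A} 47 (2014), 285001.

\bibitem{GHS} I. Glazer, Y. I. Hendel and S. Sodin. Integrability of pushforward
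measures by analytic maps. arXiv:2202.12446.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a
translation-invariant ``almost every'' on infinite-dimensional spaces.
\emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.

\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for
non degenerate Brownian SDEs with unbounded measurable drift.
\emph{J. Differential Equations} 272 (2021), 330--369.

\bibitem{Thom} R. Thom. Les singularit\'es des applications diff\'erentiables.
\emph{Ann. Inst. Fourier} 6 (1956), 43--87.

\end{thebibliography}

\end{document}
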